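# An Oracle Where Boolean Circuits are not Learnable and BPP Cannot be Derandomized

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an oracle relative to which boolean circuits are exponentially hard to learn (by uniform algorithms with membership queries, under the uniform distribution), while $\mathcal{BPP}$ has no subexponential-time approximations, even for infinitely many input lengths. Hence the derandomization of $\mathcal{RP}$ by Köbler, Lindner and Schuler has no relativizing extension to $\mathcal{BPP}$. A second oracle shows that no relativizing proof can weaken their hypothesis to $\mathcal{RP}\neq\mathcal{NP}$. It follows that the uniform derandomization theorem of Impagliazzo and Wigderson and the zero-one laws for $\mathcal{BPP}$ and $\mathcal{RP}$ do not relativize.

## 1 Introduction

Derandomization from circuit lower bounds works relative to every oracle [NW94]. For assumptions about uniform algorithms the situation is less clear. Impagliazzo and Wigderson [IW98] proved that if $\mathcal{EXP}\neq\mathcal{BPP}$, then $\mathcal{BPP}$ has subexponential-time approximations for infinitely many input lengths. Their proof uses special properties of the permanent, and it underlies the zero-one laws for the measure of $\mathcal{BPP}$ [Mel00] and $\mathcal{RP}$ [IM09]. Köbler, Lindner and Schuler [KLS99] obtained such approximations for $\mathcal{RP}$ by an argument that does relativize. They assume that circuits cannot be learned with membership queries under the uniform distribution.

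There are two natural ways to improve their theorem: replace $\mathcal{RP}$ by $\mathcal{BPP}$ in the conclusion, or replace the hypothesis by its consequence $\mathcal{RP}\neq\mathcal{NP}$. Without oracles, both follow from [IW98]. We show that each of them fails relative to some oracle. Relative to our main oracle, learning linear-size circuits takes time more than $2^{m/10}$ at almost every length $m$. Yet for every $c$, some language in $\mathcal{BPP}$ cannot be guessed with advantage above $n^{-c}$ in deterministic time $2^{n^c}$ at any large length $n$, even with an $\mathcal{NP}$ oracle and $c\log n$ bits of advice. If learning is only required to take superpolynomial time, the advice can be raised to any prescribed $n^{o(1)}$, which is best possible.

The closest earlier result is due to Hirahara, Lu and Ren [HLR23]. They show that the theorem of [IW98] holds relative to all oracles in $\mathcal{PSPACE}$, and they give an oracle against its strengthening to *worst-case* derandomization. Trevisan and Vadhan [TV07] argue that it cannot be proved by black-box uniform reductions. We know of no earlier oracle against the average-case statement itself. There are oracles with $\mathcal{P}=\mathcal{RP}\neq\mathcal{BPP}$ [MV96, BF99], again a worst-case separation, and with $\mathcal{BPP}=\mathcal{EXP}^{\mathcal{NP}}$ [Hel86], where learning is easy. Xiao [Xia09] separates hardness of learning from auxiliary-input one-way functions by an oracle. A gap between one-sided and two-sided error also appears in the work of Chen, Rothblum and Tell [CRT22], who derandomize $\mathcal{RP}$ on average under uniform assumptions but use advice for $\mathcal{BPP}$. Their methods are algebraic, and our results say nothing about algebrizing proofs.

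The difficulty in the main construction is the following. One usually makes $\mathcal{BPP}$ hard by writing a secret on most of a large region of the oracle, and a default value wherever a deterministic machine has looked. The region then distinguishes pseudorandom addresses from random ones, and the argument of [KLS99] turns it into a learner. We instead maintain a candidate oracle and a hard concept for *every* possible secret. The candidates are made to agree on all that the deterministic machines see, and the secret is chosen afterwards. Conflicts between different lengths are resolved by trying each step many times on disjoint sets of strings and keeping a trial that the earlier learners hardly notice. We also use three familiar devices: hidden strings [BGS75], forcing nondeterministic computations to accept [Hel86], and the distinction between likely and unlikely queries [IR89].

## 2 Preliminaries

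**Oracles.** We identify sets with their characteristic functions and write $X\in_{\mathcal U}\{0,1\}^n$ for a uniformly chosen string. Relative to an oracle $A$, all algorithms may query $A$, and all circuits may contain $A$-gates. The size of a circuit is its number of wires. Let $K(A)$ be the $\mathcal{NP}^A$-complete set of triples $\langle N,x,1^t\rangle$ such that the nondeterministic machine $N^A$ accepts $x$ within $t$ steps.

**Learning.** Circuits are *weakly learnable* if there are a polynomial $p$ and a probabilistic algorithm with the following property. Given $m,s,\delta$ and membership queries to a function $f:\{0,1\}^m\to\{0,1\}$ of circuit size at most $s$, it runs in time polynomial in $m,s,1/\delta$. With probability at least $1-\delta$ it outputs a circuit that agrees with $f$ on at least a fraction $1/2+1/p(m,s)$ of the inputs. Uniform random examples can be simulated by membership queries.

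Let $P_1,P_2,\ldots$ enumerate the probabilistic oracle machines, and fix a time bound $T$. For an oracle $B$ and a function $f:\{0,1\}^m\to\{0,1\}$, the *experiment* $E_e(B,f)$ is as follows.

> Run $P_e$ on $1^m$ with oracles $B$ and $f$ for $T(m)$ steps. Read its output as an oracle circuit $h$ with $m$ inputs, taking $h=0$ if this is impossible. Choose $X\in_{\mathcal U}\{0,1\}^m$ and evaluate $h^B(X)$. The experiment *succeeds* if $h^B(X)=f(X)$.

The experiment makes at most $2T(m)$ queries to $B$, each of length at most $T(m)$.

**Definition.** Circuits are *$T$-unpredictable* relative to $A$ if there are functions $f_m:\{0,1\}^m\to\{0,1\}$ with $A$-circuits of size $O(m)$ such that, for every $e$ and almost all $m$, $E_e(A,f_m)$ succeeds with probability at most $1/2+2^{-m/3}$.

For superpolynomial $T$ this excludes weak learnability, since a weak learner run with $\delta=1/(2p)$ succeeds with probability at least $1/2+1/(2p)$.

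**Approximations.** Following [KLS99], a language $L$ has *weak subexponential-time approximations* if for each $\gamma>0$ some deterministic $2^{n^\gamma}$-time machine has the following property. For each polynomial-time samplable ensemble and each polynomial $p$, it disagrees with $L$ with probability below $1/p(n)$ at infinitely many lengths $n$. Our lower bounds exclude much more.

**Definition.** $L$ is *$(t,b)$-inapproximable* relative to $A$ if for every deterministic $t(n)$-time machine $M$ with oracles $A$ and $K(A)$, for almost all $n$, and for every advice string $v$ with $|v|\le b(n)$,
$$\Pr\big(M(X,v)=L(X)\big)\le \tfrac12+2^{-b(n)},\qquad X\in_{\mathcal U}\{0,1\}^n .$$

**Measure.** A *strategy* is a machine that receives the part $\sigma$ of the characteristic sequence of $L$ that precedes a string $x$. Within $2^{|x|^c}$ steps, for a constant $c\ge1$, it outputs a rational $\beta(\sigma)\in(-1,1)$. Any other behavior counts as the output $0$. Its capital, initially $1$, is multiplied by $1+\beta(\sigma)$ if $x\in L$ and by $1-\beta(\sigma)$ otherwise. A subclass of $\mathcal{EXP}$ has *$\mathcal{EXP}$-measure zero* if the capital of one strategy tends to infinity on all its members. This is a standard equivalent form of the definition in [Lut92]; see [AM97].

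We use two known results. The first is stated in [KLS99] without oracles, but its proof applies unchanged to oracle machines and oracle circuits.

**Theorem 1 ([KLS99]).** *Relative to any oracle, if circuits are not weakly learnable, then every language in $\mathcal{RP}$ has weak subexponential-time approximations.*

**Theorem 2 (see [BBF98]).** *There is an oracle $G$ with $\mathcal{ZPP}^G=\mathcal{EXP}^G$.*

## 3 Limits of the Derandomization of $\mathcal{BPP}$

This section is devoted to our main result.

**Theorem 3.**

1. *There is an oracle relative to which circuits are $\lfloor 2^{m/10}\rfloor$-unpredictable and, for every integer $c\ge1$, $\mathcal{BPP}$ contains a $(2^{n^c},c\log n)$-inapproximable language.*
2. *For every function $\alpha(n)=n^{o(1)}$ there are a superpolynomial $T$ and an oracle relative to which circuits are $T$-unpredictable and, for every integer $c\ge1$, $\mathcal{BPP}$ contains a $(2^{n^c},\alpha(n))$-inapproximable language.*

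We begin with two counting lemmas. The first supplies hard concepts and the second supplies secrets.

**Lemma 4.** *Let $T(m)\le2^{m/10}$. For every oracle $B$ there is a function $f:\{0,1\}^m\to\{0,1\}$ such that each $E_e(B,f)$ with $e\le m$ succeeds with probability at most $1/2+\sqrt{m2^{-m}}$.*

*Proof.* Choose $f$ uniformly, and condition on the coins of $P_e$ and the answers to its membership queries. This determines $h^B$ and leaves $f$ uniform on the unqueried points. Consider the correlation $2^{-m}\sum_x(-1)^{h^B(x)+f(x)}$. The queried points contribute a constant of absolute value at most $T(m)2^{-m}$. The others contribute a variable with mean $0$ and variance at most $2^{-m}$. So the expected square of the correlation is at most $2^{1-m}$.

Let $p_e(f)$ be the success probability. By Jensen's inequality, $\sum_{e\le m}(2p_e(f)-1)^2$ has expectation at most $2m2^{-m}$. Take an $f$ for which the sum does not exceed this value. □

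For $|x|\ge|w|$, let $x\cdot w$ be the inner product modulo 2 of $w$ with the first $|w|$ bits of $x$.

**Lemma 5.** *Given at most $2^{3b}$ boolean functions, each with at least $5b$ inputs, there is a $w\in\{0,1\}^{5b}$ such that each of them agrees with $x\mapsto x\cdot w$ on at most a fraction $1/2+2^{-b}$ of its domain.*

*Proof.* By Parseval's identity, each function has fewer than $2^{2b}$ Fourier coefficients above $2^{-b}$. Thus fewer than $2^{5b}$ strings $w$ are excluded. □

*Proof of Theorem 3.* One construction gives both parts.

**Parameters.** Let $N_i=2^{2^i}$ for $i\ge1$. We need integers $b_i$ and a time bound $T$ with
$$\log N_i\le b_i=N_i^{o(1)},\qquad T(m)\le2^{m/10},\qquad \sum_{i:\,N_i\le T(m)}5b_i\le m. \tag{1}$$
For part 1, take $b_i=2^i$ and $T(m)=\lfloor2^{m/10}\rfloor$. The sum is then at most $10\log T(m)\le m$.

For part 2, take $b_i=\max\{2^i,\lceil\max_{n\le N_i}\alpha(n)\rceil\}$. Given $m$, let $j$ be least with $5(b_1+\dots+b_j)>m$, and put $T(m)=\min\{\lfloor2^{m/10}\rfloor,N_j-1\}$. Then (1) holds, and $T$ is superpolynomial because $m<5jb_j=N_j^{o(1)}$.

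From now on $m\ge10$ and $i\ge i_0$, where $i_0\ge2$ is so large that $5b_i\le N_i$ for all $i\ge i_0$. Put
$$r_i=5N_i,\qquad \ell_i=20r_i^2,\qquad g(m,i)=10r_i(r_i+1-m).$$
We use the pairwise disjoint sets
$$V_m=\{0kux: |k|=7m,\ |u|=|x|=m\},\qquad Z_i=\{1yj:|y|=\ell_i,\ |j|=\log N_i\},$$
where $j$ is read as a number in $\{1,\dots,N_i\}$. The set $V_m$ will hold concepts. The *region* $Z_i$ will hold a *secret* $w_i\in\{0,1\}^{5b_i}$.

For a sequence $w=(w_i)_{i\ge i_0}$ of secrets, let $w[m]$ be the concatenation, in order, of the $w_i$ with $N_i\le T(m)$, padded with zeros to length $m$. This is possible by (1).

**The state.** The construction runs in rounds $m=10,11,\ldots$, and $w_i$ is chosen in round $r_i$. A sequence $w$ is *admissible* if it extends the secrets chosen so far. We maintain a *candidate* oracle $B_w$ for each admissible $w$, a *reference* oracle $C$, and a set $F$ of *fixed* strings, whose values never change again. There are two invariants.

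- **(I1)** The restriction of $B_w$ to $Z_i$ depends only on $w_{i_0},\dots,w_i$.
- **(I2)** Every candidate agrees with $C$ on $F$ and on all strings outside the regions.

Initially $B_w(1yj)$, for $1yj\in Z_i$, is the $j$th bit of $w_i00\cdots$, and $B_w$ is $0$ outside the regions. The oracle $C$ is empty, and $F$ consists of the strings that lie in no $V_m$ and no $Z_i$.

Round $m$ will *record* triples $(I_u,f_u,\mu_u)$ for certain $u\in\{0,1\}^m$. Here $I_u$ is an oracle on the strings of length at most $T(m)$, $f_u$ is a function on $\{0,1\}^m$, and
$$\mu_u(z)=\sum_{e\le m}\Pr\big(E_e(I_u,f_u)\text{ queries }I_u\text{ at }z\big).$$
We extend these weights additively to sets. The total weight of $\mu_u$ is at most $2mT(m)\le2^m$. Let $\mu$ denote the sum of all $\mu_u$ recorded so far. Throughout round $m$, the total weight of $\mu$ is at most $\sum_{m'\le m}4^{m'}\le2^{3m}$.

**Trials.** Two of the three steps of round $m$ are specified by a *proposal*. A proposal receives a finite set $S$ disjoint from $F$. It works with the oracles $B_w^S$ that agree with $C$ on $S$ and with $B_w$ elsewhere; these also satisfy the invariants. It returns a finite set $H$ disjoint from $F\cup S$, together with new values on $H$ for $C$ and for the candidates.

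We run the proposal $2^{4m}$ times, always from the same state. Trial $t$ receives $S_t$ and returns $H_t$, where $S_1=\emptyset$ and $S_{t+1}=S_t\cup H_t$. Since the $H_t$ are pairwise disjoint, some $t$ satisfies
$$\mu(H_t)\le2^{-m}. \tag{2}$$
We *adopt* one such trial: every $B_w$ is replaced by $B_w^{S_t}$, and then the proposed values on $H_t$ are installed. We say that the step *touches* the strings of $S_t\cup H_t$. The other trials are discarded.

**Step 1 of round $m$: choosing concepts.** We use the following proposal.

> Start with an empty partial assignment $\rho$. Treat the strings $u=w[m]$, for admissible $w$, in lexicographic order. Let $I_u$ be $B_w^S$, restricted to the strings of length at most $T(m)$ and overwritten by the current $\rho$. Take $f_u$ from Lemma 4 for $I_u$. Call $z$ *heavy for $u$* if $z\in Z_i$ for some $i$ with $r_i\ge m$ and $\mu_u(z)\ge2^{-g(m,i)}$. Set $\rho(z)=I_u(z)$ for all $z\notin F\cup S$ that are heavy for $u$, and go on to the next $u$.
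>
> At the end, let $H$ be the domain of $\rho$. For $z\in H$, propose $C(z)=\rho(z)$ and $B_w(z)=I_{w[m]}(z)$.

The strings of $Z_i$ are longer than $N_i$, so by (I1) the oracle $I_u$ does not depend on which $w$ with $w[m]=u$ is used. A value of $\rho$, once set, is never altered. Moreover, for $r_i\ge m$,
$$|H\cap Z_i|\le2^{2m+g(m,i)}. \tag{3}$$

Invariant (I2) is preserved because $H$ lies inside the regions and outside $F$. To check (I1), let $z\in H\cap Z_i$, so that $N_i\le T(m)$. The strings $u$ with given $w_{i_0},\dots,w_i$ are treated consecutively, and $B_w^S(z)$ has the same value $\beta$ for all of them. If $\rho(z)$ is defined before this group is reached, then $I_u(z)=\rho(z)$ throughout the group. Otherwise the group can only assign the value $\beta$ to $z$, and $I_u(z)=\beta$ throughout the group.

We record the triples of the adopted trial. Immediately after Step 1, for every admissible $w$ and $u=w[m]$,
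$$B_w(z)=I_u(z)\ \text{ if }|z|\le T(m),\qquad C(z)=I_u(z)\ \text{ if $z$ is heavy for }u. \tag{4}$$
For the second statement, note that a heavy string lies in $F$, $S$ or $H$. The three cases follow from (I2), the definition of $B^S_w$, and the definition of $\rho$.

**Step 2 of round $m$: hiding the concepts.** The *block* of $k\in\{0,1\}^{7m}$ is the set of all strings $0kux$ in $V_m$. Step 3 of a round $m'$ will fix at most $2^{5m'}$ strings outside the regions, so at most $2^{5m}$ blocks meet $F$. At most $2^{4m}$ blocks have $\mu$-weight above $2^{-m}$. Choose a $k$ whose block is of neither kind. For each $u$ just recorded and each $x$, give $0kux$ the value $f_u(x)$ in $C$ and in all candidates. Then add $V_m$ to $F$.

**Step 3 of round $m$: choosing a secret.** This step is performed only if $m=r_i$ for some $i$. Let $M_1,M_2,\ldots$ enumerate the deterministic machines with two oracles. We use the following proposal.

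> Let $\rho$ be the restriction of $C$ to $F\cup S$. For all $e\le i$, $|x|\le N_i$ and $|v|\le b_i$ in turn, simulate $M_e(x,v)$ for $2^{N_i}$ steps. Answer a query $z$ to the first oracle by $\rho(z)$, after setting $\rho(z)=0$ if it is undefined. For a query $q$ to the second oracle, check whether $q\in K(B)$ for some oracle $B$ extending $\rho$. If so, extend $\rho$ by the oracle answers on one accepting path for such a $B$, and answer yes. Otherwise answer no.
>
> Let $H$ be the set of newly assigned strings. Propose the values of $\rho$ on $H$ for $C$ and for all candidates.

Each query assigns at most $2^{N_i}$ strings, so
$$|H|\le i\cdot2^{N_i+1}\cdot2^{b_i+1}\cdot2^{2N_i}\le2^{5N_i}=2^m.$$
Thus the step touches at most $2^{5m}$ strings, and we add them to $F$. The answers given in the adopted trial are now correct for $B$ and $K(B)$ whenever $B$ agrees with $C$ on $F$.

Consider the functions $x\mapsto M_e(x,v)$ on $\{0,1\}^n$ computed in that trial, for $e\le i$, $5b_i\le n\le N_i$ and $|v|\le b_i$. A missing output counts as $0$. There are at most $iN_i2^{b_i+1}\le2^{3b_i}$ such functions, since $2i\le N_i\le2^{b_i}$. Choose $w_i$ for them by Lemma 5.

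By (I1), the candidates that remain admissible agree on $Z_i$. We *close* the region by copying their values on $Z_i$ to $C$ and adding $Z_i$ to $F$. Steps 2 and 3 preserve the invariants, since they give the same values to $C$ and to all candidates.

This completes the construction. From now on, $w$ is the sequence of chosen secrets. Every string is eventually fixed, and we let $A$ be the limit of $B_w$.

**Claim 1.** *For $m\le r_i$, at most $2^{7r_i+g(m+1,i)}$ strings of $Z_i$ are touched after Step 1 of round $m$. In the whole construction, at most $2^{\ell_i}/4$ strings of $Z_i$ are touched.*

*Proof.* Only the rounds up to $r_i$ touch $Z_i$, and they do so in at most $2r_i\le2^{r_i}$ steps. By (3), Step 1 of a round $m'$ with $m<m'\le r_i$ touches at most $2^{6m'+g(m',i)}\le2^{6r_i+g(m+1,i)}$ of its strings. Step 3 touches at most $2^{5r_i}$. This gives the first bound. Since $g(m',i)\le10r_i^2$ in every round, the total is at most $2^{7r_i+10r_i^2}\le2^{\ell_i}/4$. □

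Fix $c\ge1$, and let $i=i(n)$ be least with $n^c\le N_i$. For large $n$ we have $N_i<n^{2c}$, and hence $5b_i\le n$ by (1). For strings $x$ of such lengths $n$, define $L_c(x)=x\cdot w_{i(n)}$. Let $L_c$ be empty at the finitely many other lengths.

**Claim 2.** *$L_c$ belongs to $\mathcal{BPP}^A$ and is $(2^{n^c},b_{i(n)})$-inapproximable relative to $A$.*

*Proof.* On input $x$ of length $n$, choose $y\in_{\mathcal U}\{0,1\}^{\ell_i}$ and output $\sum_{j\le n}x_jA(1yj)\bmod2$. This takes polynomial time, because $\ell_i\le500n^{4c}$. The output is correct unless some string $1yj$ was touched. By Claim 1, this has probability at most $1/4$.

Now let $M_e$ run in time $2^{n^c}$, and let $n$ be so large that $e\le i$. Its computations with oracles $A$ and $K(A)$, on inputs of length $n$ and advice of length at most $b_i$, are those of the trial adopted in Step 3 of round $r_i$. The choice of $w_i$ gives the required bound. □

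We have $b_{i(n)}\ge c\log n$ in part 1 and $b_{i(n)}\ge\alpha(n)$ in part 2. It remains to prove that circuits are $T$-unpredictable.

**Claim 3.** *Let $u=w[m]$, and let $\Delta$ be the set of strings of length at most $T(m)$ on which $A$ and $I_u$ differ. Then $\mu_u(\Delta)\le7\cdot2^{-m}$.*

*Proof.* Call a step *late* if it comes after Step 1 of round $m$. Let $J$ be the union of the sets $H$ adopted and the blocks chosen in late steps. In every late step $\mu_u$ is a summand of $\mu$. Hence (2) and the choice of the blocks give
$$\mu_u(J)\le3\sum_{m'\ge m}2^{-m'}=6\cdot2^{-m}.$$

Let $z\in\Delta\setminus J$. By (4), some late step changes $B_w(z)$. Consider the first one. As $z\notin J$, the string $z$ belongs to the set $S$ of the adopted trial. So $z$ is touched, and at the start of this step $z\notin F$ and $C(z)\ne I_u(z)$.

Outside $J$, late steps change $C$ only by closing a region, which fixes the strings concerned. Therefore $C(z)\neq I_u(z)=B_w(z)$ held already after Step 1 of round $m$. By (I2), $z$ lies in a region $Z_i$ that was not yet closed, so $r_i\ge m$. By (4), $z$ is not heavy for $u$. Claim 1 now yields
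$$\mu_u(\Delta\setminus J)\le\sum_{i:\,r_i\ge m}2^{-g(m,i)}\,2^{7r_i+g(m+1,i)}=\sum_{i:\,r_i\ge m}2^{-3r_i}\le2^{-m}.\qquad\square$$

Take $f_u$, with $u=w[m]$, as the concept of length $m$. For the string $k$ chosen in round $m$ we have $f_u(x)=A(0kux)$, so $f_u$ has an $A$-circuit of size $O(m)$. When run with the same random choices, $E_e(A,f_u)$ and $E_e(I_u,f_u)$ coincide unless the latter queries a string in $\Delta$. By Lemma 4 and Claim 3, for $e\le m$ the former succeeds with probability at most
$$\tfrac12+\sqrt{m2^{-m}}+7\cdot2^{-m}.$$
This is below $1/2+2^{-m/3}$ for large $m$, which proves the theorem. □

Combining Theorems 1 and 3 separates one-sided from two-sided error.

**Corollary 6.** *Relative to some oracle, circuits are not weakly learnable and every language in $\mathcal{RP}$ has weak subexponential-time approximations, but some language in $\mathcal{BPP}$ has none.*

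*Remark 1.* The argument of [KLS99] also shows that $\alpha(n)$ in Theorem 3 cannot be replaced by $n^\gamma$ for any $0<\gamma<1$. Let $R(x,y)$ decide $L\in\mathcal{BPP}$ with error $2^{-n}$ over the coins $y$. Put $k=\lfloor n^{\gamma/3}\rfloor$, and let $f^{\mathcal D}$ be the Nisan–Wigderson generator used there, with seed length $4k^2$.

Suppose that for almost all $n$, all $k$-input circuits $f$ of size at most $2k$, and all seeds $z$, the function $R(\cdot,f^{\mathcal D}(z))$ errs on at least a fraction $1/n$ of the inputs. Consider the test that, given $y$, chooses $X$ and $Y$ uniformly and accepts if $R(X,y)\ne R(X,Y)$. It accepts each $f^{\mathcal D}(z)$ with probability at least $1/n-2^{-n}$, and a uniform $y$ with probability at most $2^{1-n}$. Lemmas 4 and 6 of [KLS99] turn such a test into a weak learner, exactly as in the proof of their Theorem 2.

So, relative to any oracle for which circuits are not weakly learnable, at infinitely many lengths some advice $(f,z)$ of $o(n^\gamma)$ bits lets a polynomial-time machine decide $L$ on a fraction $1-1/n$ of the inputs.

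## 4 Limits of the Derandomization of $\mathcal{RP}$

We now turn to the hypothesis of Theorem 1. Here a shorter argument suffices. We add a sparse random set to the oracle of Theorem 2 and average over it, much as one averages over advice strings in resource-bounded measure [Lut92].

**Theorem 7.** *There is an oracle relative to which*

1. *$\mathcal{NP}\cap\mathrm{co}\mathcal{NP}\not\subseteq\mathcal{BPP}$,*
2. *$\mathcal{ZPP}$ contains a language on which every deterministic $2^n$-time machine errs on at least a third of the inputs of almost every length, and*
3. *$\mathcal{ZPP}$ does not have $\mathcal{EXP}$-measure zero.*

*Proof.* Let $G$ be as in Theorem 2. Choose $k_m\in_{\mathcal U}\{0,1\}^m$ independently for all $m\ge1$, and let $B$ be the marked union of $G$ and $\{k_1,k_2,\ldots\}$. Let $B|t$ be obtained from $B$ by deleting all $k_m$ with $m>t$. Note that $\mathcal{EXP}^G=\mathcal{ZPP}^G\subseteq\mathcal{ZPP}^B$. We show that each statement holds relative to $B$ with probability 1. As there are only countably many machines, it suffices to defeat each one with probability 1.

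The set of pairs $\langle1^m,j\rangle$ such that the $j$th bit of $k_m$ is 1 belongs to $\mathcal{NP}^B\cap\mathrm{co}\mathcal{NP}^B$. If it is in $\mathcal{BPP}^B$, then some machine with a polynomial time bound $q$ outputs $k_m$ on input $1^m$ with probability at least $1/2$, for every $m$. Averaged over $k_m$, a fixed machine does so with probability at most $(q(m)+1)2^{-m}$. Markov's inequality gives statement 1.

For the other statements we need to know that long strings $k_m$ are not found.

**Claim 4.** *Fix a deterministic oracle machine, an integer $c\ge1$, and for each $n$ at most $2^n$ inputs that do not depend on the $k_m$. With probability 1, for almost all $n$, the first $2^{n^c}$ steps on these inputs are the same with oracle $B$ as with $B|3n^c$.*

*Proof.* The computations with $B|3n^c$ are independent of the $k_m$ with $m>3n^c$. They query one of these strings with probability at most $2^{n+n^c-3n^c}\le2^{-n}$. Apply the Borel–Cantelli lemma. □

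Consider the truth tables on $\{0,1\}^n$ that the first $n$ machines compute within $2^n$ steps, under all possible oracles $B|3n$. There are $2^{O(n^2)}$ of them. A random table has relative distance below $1/3$ from a given one with probability $2^{-\Omega(2^n)}$. So for large $n$ the expected number of tables this close to a random one is below 1. The conditional expectations are sums of binomial tails. Hence, fixing one bit at a time, we can find a table at distance at least $1/3$ from all of them in time $2^{O(n^2)}$ with oracle $G$. These tables define a language in $\mathcal{EXP}^G$, and statement 2 follows from Claim 4.

Finally, fix a strategy with time bound $2^{n^c}$. Let $d_B(\sigma)$ be its capital after $\sigma$ when, for each $n$, its bets on strings of length $n$ are computed with $B|3n^c$. Let $d(\sigma)$ be the expectation of $d_B(\sigma)$. Then $d(\sigma0)+d(\sigma1)=2d(\sigma)$. If $\sigma$ covers only strings of length at most $n$, then $d(\sigma)$ is an average over $2^{O(n^{2c})}$ oracles, and it can be computed exactly in time $2^{n^{O(1)}}$ with oracle $G$.

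Define $L$ by always choosing the least next bit that does not increase $d$. Then $L\in\mathcal{EXP}^G$, $L$ does not depend on the $k_m$, and $d\le1$ along $L$. By Fatou's lemma, the lower limit of $d_B$ along $L$ is finite with probability 1. By Claim 4, with probability 1 the strategy with the full oracle $B$ makes the same bets along $L$, with finitely many exceptions. Its capital is then eventually a positive constant multiple of $d_B$, and so it does not tend to infinity. This proves statement 3. □

Statement 1 implies $\mathcal{RP}\ne\mathcal{NP}$ and $\mathcal{BPP}\neq\mathcal{EXP}$. Since $\mathcal{ZPP}\subseteq\mathcal{RP}\subseteq\mathcal{BPP}$, and since p-measure zero implies $\mathcal{EXP}$-measure zero, we obtain the following.

**Corollary 8.** *There is one oracle relative to which all of the following implications are false.*

1. *If $\mathcal{RP}\neq\mathcal{NP}$, then $\mathcal{RP}$ has weak subexponential-time approximations.*
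2. *If $\mathcal{BPP}\ne\mathcal{EXP}$, then $\mathcal{BPP}$ has weak subexponential-time approximations [IW98].*
3. *If $\mathcal{BPP}\neq\mathcal{EXP}$, then $\mathcal{BPP}$ has p-measure zero [Mel00].*
4. *If $\mathcal{ZPP}\neq\mathcal{EXP}$, then $\mathcal{RP}$ has p-measure zero [IM09].*

## References

[AM97] K. Ambos-Spies and E. Mayordomo. Resource-bounded measure and randomness. In *Complexity, Logic, and Recursion Theory*, pages 1–47. Marcel Dekker, 1997.

[BBF98] R. Beigel, H. Buhrman, and L. Fortnow. NP might not be as easy as detecting unique solutions. In *Proc. 30th ACM Symposium on Theory of Computing*, pages 203–208, 1998.

[BF99] H. Buhrman and L. Fortnow. One-sided versus two-sided error in probabilistic computation. In *Proc. 16th Symposium on Theoretical Aspects of Computer Science*, pages 100–109, 1999.

[BGS75] T. Baker, J. Gill, and R. Solovay. Relativizations of the P =? NP question. *SIAM Journal on Computing*, 4(4):431–442, 1975.

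[CRT22] L. Chen, R. D. Rothblum, and R. Tell. Unstructured hardness to average-case randomness. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[Hel86] H. Heller. On relativized exponential and probabilistic complexity classes. *Information and Control*, 71(3):231–243, 1986.

[HLR23] S. Hirahara, Z. Lu, and H. Ren. Bounded relativization. In *Proc. 38th Computational Complexity Conference*, pages 6:1–6:45, 2023.

[IM09] R. Impagliazzo and P. Moser. A zero-one law for RP and derandomization of AM if NP is not small. *Information and Computation*, 207(7):787–792, 2009.

[IR89] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *Proc. 21st ACM Symposium on Theory of Computing*, pages 44–61, 1989.

[IW98] R. Impagliazzo and A. Wigderson. Randomness vs. time: Derandomization under a uniform assumption. In *Proc. 39th IEEE Symposium on Foundations of Computer Science*, pages 734–743, 1998.

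[KLS99] J. Köbler, W. Lindner, and R. Schuler. Derandomizing RP if Boolean circuits are not learnable. Manuscript, June 1999.

[Lut92] J. H. Lutz. Almost everywhere high nonuniform complexity. *Journal of Computer and System Sciences*, 44:220–258, 1992.

[Mel00] D. van Melkebeek. The zero-one law holds for BPP. *Theoretical Computer Science*, 244:283–288, 2000.

[MV96] A. A. Muchnik and N. K. Vereshchagin. A general method to construct oracles realizing given relationships between complexity classes. *Theoretical Computer Science*, 157:227–258, 1996.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[TV07] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16(4):331–364, 2007.

[Xia09] D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. In *Proc. 24th IEEE Conference on Computational Complexity*, pages 304–315, 2009.
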